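# Certifying Panel Tobit Forecasts against Unit-Specific Dynamics and Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study forecasts for many independent short series of censored observations. Each unit has its own unknown nonlinear autoregression and its own unknown density of additive i.i.d. shocks, restricted only by Lipschitz bounds. There are no time-varying regressors. We show that a linear panel Tobit model that reproduces the distribution of nine periods of such data is correct at all future dates. The model needs a common autoregressive coefficient in $(0,1)$ and positive, uniformly analytic shock densities whose mixtures are identified from two draws. The mixing distribution is unrestricted, and Normality is not required. We construct set forecasts that have finite-sample cross-sectional coverage in the entire class and asymptotically attain the oracle length whenever such a model holds. If additivity is dropped and the Lipschitz bound is large, valid sets are typically infinitely long once all-zero histories are more frequent than the nominal error rate.

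JEL CLASSIFICATION: C14, C23, C24, C53

KEY WORDS: censoring, identification, misspecification, panel data, set forecasts, Tobit model.

## 1 Introduction

This paper asks when forecasts from a panel Tobit model can be trusted by someone who does not believe the model. Liu, Moon, and Schorfheide (2023), henceforth LMS, use such a model to predict the loan charge-off rates of small banks from $T=10$ quarters of data. Their set forecasts are designed to cover a given fraction of the banks and to be short on average. LMS prove that the realized coverage frequency converges to its target, assuming that future observations are generated by the model's predictive density. Separately, they check that the model reproduces features of the estimation sample. A user of the forecasts would like to know whether a good fit can take the place of the assumption.

The difficulty is that coverage depends on the joint distribution of $T+1$ observations, and no unit has more than $T$. Calibrating on an earlier window discards an observation and requires stationarity. Censoring makes matters worse. In one of the baseline samples of LMS, 61% of the banks never report a charge-off. Their own records cannot reveal whether they are safe or about to incur large losses.

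We allow every unit to have its own law of motion, its own shock density, and an arbitrary initial condition. We maintain that units are independent, that the latent process is a first-order autoregression with additive shocks that are i.i.d. over time, and that Lipschitz bounds hold. We make three contributions.

First, we prove that in this class in-sample fit implies out-of-sample validity. The fitted model, which we call a benchmark, is linear above the censoring point with a common coefficient $\rho\in(0,1)$. Its shock densities are positive and uniformly analytic, and their mixtures are identified from $r$ draws. If the data have the same distribution as the benchmark over $\max\{9,2r+4\}$ periods, then almost every unit follows the benchmark's law of motion, also below zero, and the distributions of all future outcomes agree. The conclusion is stable under weak convergence. Nine periods suffice for Normal shocks with unit-specific means and with variances bounded away from zero. They also suffice for Student-$t$, logistic, and other smooth shapes with locations and scales in a compact set.

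Second, we construct set forecasts whose realized coverage frequency is at least $1-\alpha$ with a prescribed probability, for every $N$ and every configuration of units in the class. If the data come from a benchmark and the panel has the length just stated, their average length converges to that of an oracle who knows the entire data generating process. The procedure is not told which benchmark applies. Thus, protection against unit-specific dynamics and shocks has no asymptotic cost.

Third, we show that some restriction on the latent dynamics is indispensable. Suppose each unit may be any Markov chain with Lipschitz transition density, with a sufficiently large common bound. If all-zero histories have probability above $\alpha$ under a benchmark, then every valid procedure reports sets of infinite length with high probability, whatever the value of $T$.

Our paper connects three literatures. The first studies forecasts and empirical Bayes inference in short panels. Liu, Moon, and Schorfheide (2020), Liu (2023), and Song, Lee, and Ng (2026) compare feasible procedures with an oracle under a specified likelihood. Kim and Sen (2026) estimate the shortest sets with marginal coverage in a Gaussian model, and Armstrong, Kolesár, and Plagborg-Møller (2022) protect average coverage against misspecification of the distribution of effects. Chen, Deb, and Ignatiadis (2026) bound the error from a Normal approximation as the number of observations per unit grows. We hold that number fixed and leave the likelihood unspecified. Our confidence set for the distribution of units follows the localization idea in Ignatiadis and Wager (2022).

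The second literature is conformal prediction; see Vovk, Gammerman, and Shafer (2005) and, for panels, Dunn, Wasserman, and Ramdas (2023) and Tu and Giesecke (2026). These methods are calibrated on observed instances of the prediction problem. In our setting there are none that use all $T$ observations.

The third asks when finitely many coordinates determine an exchangeable sequence. Vandermeulen and Scott (2019) treat finite mixtures. Newman (2026a,b) shows that four jointly Normal coordinates force a Gaussian sequence and that three spherically symmetric coordinates force a rotatable one. These results concern conditionally i.i.d., fully observed variables. In our problem the shocks cannot even be computed, because each unit's law of motion is unknown and its state is censored.

The proof borrows several ideas. Excursions of a mixture of Markov chains from a fixed state are exchangeable (Diaconis and Freedman, 1980). Symmetries among shocks yield restrictions in dynamic Tobit models (Honoré, 1993; Hu, 2002). One step is an infinite-dimensional version of the flat extension argument of Curto and Fialkow (1996), and another resembles the analysis of additive noise models in Zhang and Hyvärinen (2009).

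Section 2 presents the model and the evaluation criteria. Section 3 links in-sample fit to future outcomes. Section 4 constructs the set forecasts and gives the impossibility result. Section 5 concludes. All proofs are in the Appendix.

## 2 Model Specification and Forecast Evaluation

### 2.1 Unit-Specific Dynamics and Shocks

For $i=1,\ldots,N$, let

$$
y_{it}=\max\{y_{it}^*,0\},\qquad y_{i1}^*=\eta_i+e_{i1},\qquad y_{it}^*=m_i(y_{it-1}^*)+e_{it}\quad(t\ge2),\qquad e_{it}\stackrel{iid}{\sim}f_i. \tag{1}
$$

We observe $Z_i=(w_i,y_{i1},\ldots,y_{iT})$, where $w_i\in\mathbb R^{n_w}$ contains time-invariant covariates. The *type* of unit $i$ is $\tau_i=(w_i,\eta_i,m_i,f_i)$, and the units are independent given their types. If the process starts from a latent value $y_{i0}^*$, one can set $\eta_i=m_i(y_{i0}^*)$ and include $y_{i0}$ in $w_i$.

Fix $B<\infty$. The class $\mathcal T$ consists of all types for which $f$ is a probability density and

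$$
m(0)=0,\qquad |m(z)-m(z')|\le|z-z'|,\qquad |f(e)-f(e')|\le B|e-e'|. \tag{2}
$$

The condition $m(0)=0$ is a normalization, because the location of $f$ absorbs the intercept. The class allows for heterogeneous persistence, unit roots, kinks, and non-monotone dynamics. Shocks may be skewed, multimodal, bounded, or without moments.

Functions carry the topology of locally uniform convergence. If the type is drawn from a distribution $Q$ on $\mathcal T$, we write $\mathbb P_Q$ and $\mathbb E_Q$ for probabilities and expectations, and $\mathbb P_Q^Z$ for the distribution of $Z$.

### 2.2 Benchmark Models

A distribution $G$ on $\mathcal T$ is a *benchmark of order $r$* if it satisfies three conditions.

**(B1)** All units share a law of motion $m_0$, and $m_0(z)=\rho z$ for $z\ge0$, where $0<\rho<1$.

**(B2)** The shock densities belong to a Borel family $\mathcal F$ of strictly positive densities that extend holomorphically to a common strip $|\operatorname{Im}z|<\zeta$, with

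$$
\sup_{f\in\mathcal F}\ \sup_{|v|<\zeta}\int|f(u+iv)|\,du<\infty .
$$

**(B3)** If $\mu$ is a finite signed measure on $\mathcal F$ and $\int f(e_1)\cdots f(e_r)\,d\mu(f)=0$ on $\mathbb R^r$, then $\mu=0$.

The joint distribution of $(w,\eta,f)$ is otherwise unrestricted. Condition (B1) leaves $m_0$ free below zero. It covers both the latent-lag specification $m_0(z)=\rho z$ of LMS and the observed-lag specification $m_0(z)=\rho\max\{z,0\}$. Condition (B3) is the usual requirement that the mixing distribution be identified *within* the model from $r$ shocks per unit.

**Proposition 2.1** *Conditions (B2) and (B3) hold with $r=2$ for the following families:*

*(i) the $N(\lambda,\sigma^2)$ densities with $\lambda\in\mathbb R$ and $\sigma\ge\underline\sigma>0$;*

*(ii) the densities $\sigma^{-1}f_0((e-\lambda)/\sigma)$ with $(\lambda,\sigma)$ in a compact subset of $\mathbb R\times(0,\infty)$, provided that $f_0$ satisfies (B2) and its characteristic function is infinitely differentiable away from zero.*

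Each family satisfies (2) for sufficiently large $B$. Case (i) gives the heteroskedastic model of LMS without time-varying regressors and with a lower bound on the variances. Case (ii) includes Student-$t$ and logistic densities and finite mixtures of Normals.

### 2.3 Evaluating Set Forecasts

Fix a horizon $h\ge1$ and $\alpha\in(0,1)$. As in LMS, we evaluate sets $\widehat C_i\subset[0,\infty)$ by their coverage frequency and average Lebesgue measure:

$$
\mathrm{Cov}_N=\frac1N\sum_{i=1}^N\mathbb I\{y_{iT+h}\in\widehat C_i\},\qquad \mathrm{Len}_N=\frac1N\sum_{i=1}^N|\widehat C_i| .
$$

A *rule* is a map $z\mapsto C(z)$ with a Borel graph. An oracle who knows $G$ achieves the length

$$
L^*(G)=\inf\big\{\mathbb E_G|C(Z)|:\ \mathbb P_G\{y_{T+h}\in C(Z)\}\ge1-\alpha\big\}. \tag{3}
$$

This is the criterion that leads LMS to highest density sets with a common threshold. The oracle uses all $T$ observations and needs to be valid only under $G$.

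## 3 In-Sample Fit and Future Outcomes

**Theorem 3.1** *Suppose that:*

*(i) $G$ is a benchmark of order $r$;*

*(ii) $T\ge\max\{9,2r+4\}$;*

*(iii) $Q_n$ are distributions on $\mathcal T$ such that $\mathbb P^Z_{Q_n}$ converges weakly to $\mathbb P^Z_G$.*

*Then, for every $t$, the distribution of $(w,y_1^*,\ldots,y_t^*)$ under $Q_n$ converges weakly to its distribution under $G$. Moreover, if $\mathbb P_Q^Z=\mathbb P_G^Z$ for a distribution $Q$ on $\mathcal T$, then $Q$-almost every unit has $m=m_0$ and $f\in\mathcal F$.*

Assumption (iii) concerns only observables from the estimation sample. None of (B1)–(B3) is imposed on $Q_n$. Because the conclusion covers the latent variables, it also validates calculations that depend on how far a unit is below zero, such as the extensive-margin effects studied by LMS.

The idea is to use paths that return to their starting point. Consider two loops of four transitions from the same positive value. Under linear dynamics they can be chosen to involve the same four shocks in a different order. Every benchmark unit then assigns them the same likelihood, whatever its shock density.

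For a general unit, let $U$ and $U'$ be the two likelihoods. A path of nine observations can traverse two loops in succession, so the data reveal the weighted cross-sectional averages of $U^2$, $UU'$, and $U'^2$. If the benchmark fits, the average of $(U-U')^2$ is zero, and hence $U=U'$ *unit by unit*. We show that these equalities force linear dynamics. Once the shocks can be computed, (B3) determines the distribution of their densities. Finally, the units recovered in this way account for the entire population, which leaves no room for other units among the all-zero histories.

The theorem allows the assumption that future data come from the model to be replaced by a condition on the sample.

**Corollary 3.2** *Suppose that assumptions (i) and (ii) of Theorem 3.1 hold. Consider any nonrandom array of types in $\mathcal T$ for which the empirical distribution of the $Z_i$ converges weakly in probability to $\mathbb P_G^Z$. Let $C$ be a rule for which the event $\{y_{T+h}\in C(Z)\}$, viewed as a set of values of $(w,y_1^*,\ldots,y_{T+h}^*)$, has a $\mathbb P_G$-null boundary. Then the coverage frequency of $C$ converges in probability to $\mathbb P_G\{y_{T+h}\in C(Z)\}$.*

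## 4 Certified Set Forecasts

### 4.1 Construction, Coverage, and Length

Fix a convergence-determining sequence $g_1,g_2,\ldots$ of continuous functions of $Z$ with values in $[0,1]$. Also fix a sequence of candidate rules $C_1,C_2,\ldots$ that includes every *box rule*. A box rule always contains zero, and the rest of its graph is a finite union of boxes. A box restricts each coordinate of $w$ to an open interval, each of $y_1,\ldots,y_T$ to $\{0\}$ or to an open interval in $(0,\infty)$, and $y_{T+h}$ to an open interval in $(0,\infty)$. All endpoints are rational. Other rules, such as highest density sets from prespecified Tobit models, may be added to the list.

For an error probability $\delta_N\in(0,1)$, let $\epsilon_N=\sqrt{\ln(3N/\delta_N)/(2N)}$.

**Step 1: Collect the distributions that fit.** Let $\mathcal Q_N$ be the set of all $Q$ on $\mathcal T$ such that

$$
\max_{j\le N}\Big|\mathbb E_Qg_j(Z)-\frac1N\sum_{i=1}^Ng_j(Z_i)\Big|<\epsilon_N .
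$$

**Step 2: Certify rules.** A rule $C_j$, $j\le N$, is certified if its sets are contained in $[0,N^{1/4}]$ and

$$
\mathbb P_Q\{y_{T+h}\in C_j(Z)\}\ge1-\alpha+\epsilon_N\quad\text{for all }Q\in\mathcal Q_N .
$$

**Step 3: Choose the shortest.** Among the certified rules, use the first one that minimizes $N^{-1}\sum_i|C_j(Z_i)|$. If no rule is certified, report $[0,\infty)$.

**Theorem 4.1** *The forecasts in Steps 1–3 have the following properties.*

*(i) For every $N$, every $T$, and all $\tau_1,\ldots,\tau_N\in\mathcal T$,*

$$
\mathbb P\{\mathrm{Cov}_N\ge1-\alpha\mid\tau_1,\ldots,\tau_N\}\ge1-\delta_N. \tag{4}
$$

*(ii) Suppose that the types are drawn independently from a benchmark $G$ of order $r$, that $T\ge\max\{9,2r+4\}$, and that $\delta_N\to0$ with $\ln(1/\delta_N)=o(N)$. Then $\mathrm{Len}_N\stackrel{p}{\longrightarrow}L^*(G)$.*

Part (i) treats the types as fixed effects and concerns the realized coverage frequency. It involves no prior and no stationarity. Part (ii) holds for one procedure at all of these benchmarks. The forecaster needs to know $B$, but not $\rho$, $m_0$, $\mathcal F$, or $G$. When no benchmark holds, the sets remain valid but may be long.

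### 4.2 The Role of Additivity

Additivity ties the behavior of a unit below zero to its behavior above zero, because the same shock density governs both. To see what happens without this link, let $\mathcal T^{M}(B')$ be the class of units whose latent variable is a time-homogeneous Markov chain, with a unit-specific initial density and transition density that are $B'$-Lipschitz in each argument. For $B'\ge B$ this class contains all processes in $\mathcal T$.

**Theorem 4.2** *Suppose that:*

*(i) the types are drawn independently from a benchmark $G$, $T\ge1$ is arbitrary, and $h=1$;*

*(ii) $p_0=\mathbb P_G\{y_1=\cdots=y_T=0\}>\alpha$.*

*Then there is a $B'<\infty$, independent of $N$, such that every procedure that satisfies (4) for all configurations of units in $\mathcal T^{M}(B')$ has*

$$
\mathbb P_G\{\mathrm{Len}_N<\infty\}\le\delta_N+\exp\{-N(p_0-\alpha)^2/2\}.
$$

Condition (ii) is relevant in practice. The all-zero shares in the two baseline samples of LMS are 61% and 22%, while $\alpha=10\%$. At a benchmark that satisfies (ii) and has enough periods, protection against all units in $\mathcal T$ is asymptotically free, whereas protection against $\mathcal T^M(B')$ rules out sets of finite length with probability tending to one.

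## 5 Conclusion

Among panels of independent, additive, Lipschitz autoregressions, the benchmark Tobit models can be verified from a fixed number of periods. Nine suffice for the location-scale families in Proposition 2.1. As a result, finite-sample coverage over the whole class is compatible with oracle length at every such benchmark.

Several questions remain open. We do not know whether nine is the smallest possible number of periods. The convergence of the lengths is pointwise in $G$, and we give no rate. Step 2 of the procedure is an infinite-dimensional optimization problem for which we do not provide an efficient algorithm. Finally, time-varying regressors and aggregate shocks prevent a unit from repeating a loop under the same conditions and would require a different argument.

## References

Armstrong, T. B., M. Kolesár, and M. Plagborg-Møller (2022): "Robust Empirical Bayes Confidence Intervals," *Econometrica*, 90, 2567–2602.

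Chen, J., N. Deb, and N. Ignatiadis (2026): "Normal Approximations in Nonparametric Empirical Bayes," arXiv:2605.31599.

Curto, R. E., and L. A. Fialkow (1996): "Solution of the Truncated Complex Moment Problem for Flat Data," *Memoirs of the American Mathematical Society*, 119.

Diaconis, P., and D. Freedman (1980): "De Finetti's Theorem for Markov Chains," *Annals of Probability*, 8, 115–130.

Dunn, R., L. Wasserman, and A. Ramdas (2023): "Distribution-Free Prediction Sets for Two-Layer Hierarchical Models," *Journal of the American Statistical Association*, 118, 2491–2502.

Honoré, B. E. (1993): "Orthogonality Conditions for Tobit Models with Fixed Effects and Lagged Dependent Variables," *Journal of Econometrics*, 59, 35–61.

Hörmander, L. (1990): *The Analysis of Linear Partial Differential Operators I*, 2nd ed., Springer.

Hu, L. (2002): "Estimation of a Censored Dynamic Panel Data Model," *Econometrica*, 70, 2499–2517.

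Ignatiadis, N., and S. Wager (2022): "Confidence Intervals for Nonparametric Empirical Bayes Analysis," *Journal of the American Statistical Association*, 117, 1149–1166.

Kim, T., and B. Sen (2026): "Empirical Bayes Estimation and Inference via Smooth Nonparametric Maximum Likelihood," arXiv:2603.27843.

Liu, L. (2023): "Density Forecasts in Panel Data Models: A Semiparametric Bayesian Perspective," *Journal of Business & Economic Statistics*, 41, 349–363.

Liu, L., H. R. Moon, and F. Schorfheide (2020): "Forecasting with Dynamic Panel Data Models," *Econometrica*, 88, 171–201.

Liu, L., H. R. Moon, and F. Schorfheide (2023): "Forecasting with a Panel Tobit Model," *Quantitative Economics*, 14, 117–159; arXiv:2110.14117.

Newman, M. (2026a): "Rigidity of Infinite Exchangeable Sequences with Gaussian Marginals," arXiv:2606.18654.

Newman, M. (2026b): "On Rigidity of Infinite Exchangeable Sequences," arXiv:2610.18992.

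Rudin, W. (1991): *Functional Analysis*, 2nd ed., McGraw-Hill.

Song, M., S. Lee, and S. Ng (2026): "Empirical Bayes Estimation in Heterogeneous Coefficient Panel Models," arXiv:2601.07059.

Tu, D., and K. Giesecke (2026): "Online Conformal Prediction for Non-Exchangeable Panel Data," arXiv:2605.17705.

Vandermeulen, R. A., and C. D. Scott (2019): "An Operator Theoretic Approach to Nonparametric Mixture Models," *Annals of Statistics*, 47, 2704–2733.

Vovk, V., A. Gammerman, and G. Shafer (2005): *Algorithmic Learning in a Random World*, Springer.

Zhang, K., and A. Hyvärinen (2009): "On the Identifiability of the Post-Nonlinear Causal Model," *Proceedings of the 25th Conference on Uncertainty in Artificial Intelligence*.

# Appendix

Section A proves the results of Section 3, Section B proves Proposition 2.1, and Section C proves the results of Section 4.

## A Theorem 3.1 and Corollary 3.2

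### A.1 Proof of Theorem 3.1

**Passing to a Limit.** Let $\mathcal D$ be the set of nonnegative $B$-Lipschitz functions with integral at most one. Let $\mathcal M$ be the set of $1$-Lipschitz functions that vanish at zero. Both sets are compact, and the members of $\mathcal D$ are bounded by $\sqrt B$. Represent a type by $(w,\pi,f,m)$, where $\pi=f(\cdot-\eta)$ is the density of $y_1^*$, and write

$$
k(a,b)=f(b-m(a)).
$$

The distributions of $w$ converge, so $(Q_n)$ is tight on $\mathbb R^{n_w}\times\mathcal D\times\mathcal D\times\mathcal M$. It suffices to prove the convergence statement along a subsequence with a weak limit $\bar Q$.

The functions $\pi$ and $f$ of a limit type may have lost mass. Call the type *proper* if $\int f=1$ and $\pi$ is a translate of $f$. Every type in the support of $\bar Q$ is a limit of proper types, and

$$
\textstyle\int f=1\ \text{ and }\ \pi\not\equiv0\quad\Longrightarrow\quad\text{the type is proper}. \tag{A.1}
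$$

Indeed, the approximating densities $f_n$ then converge in $L^1$ by Scheffé's lemma. If $|\eta_n|\to\infty$ along a subsequence, we would obtain $\pi\equiv0$.

Integrate a continuous function with compact support in $\mathbb R^{n_w}\times(0,\infty)^t$ against a unit's distribution of $(w,y_1,\ldots,y_t)$. The result is a bounded continuous function of $(w,\pi,f,m)$. Hence assumption (iii) implies that, for almost every $w$ and all $t\le T$,

$$
\mathbb E_{\bar Q}\Big[\pi(y_1)\prod_{s=2}^tk(y_{s-1},y_s)\,\Big|\,w\Big]=\mathbb E_G\Big[\pi(y_1)\prod_{s=2}^tf(y_s-\rho y_{s-1})\,\Big|\,w\Big]. \tag{A.2}
$$

Both sides are continuous in $y$, so (A.2) holds at *every* point of $(0,\infty)^t$. In Steps 1–6 we fix such a $w$ and suppress it.

By (B2) and the mean value property, the members of $\mathcal F$ are uniformly bounded on every smaller strip. Therefore, mixtures of their translates and of their products are analytic.

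**Step 1: Repeating loops.** Choose $p,e_1,e_2$ and put $e_3=(1+\rho)e_1-\rho e_2$. Start the recursion $y\mapsto\rho y+e$ at $p$. The shocks $(e_1,e_2,e_3)$ produce values $a,b,d$. The shocks $(e_2,e_3,e_1)$ produce values $a',b',d$, with the same endpoint, because

$$
\rho^2e_1+\rho e_2+e_3=\rho^2e_2+\rho e_3+e_1 .
$$

Suppose that $p$ and all these values are positive, and let

$$
U=k(p,a)k(a,b)k(b,d)k(d,p),\qquad U'=k(p,a')k(a',b')k(b',d)k(d,p).
$$

Under $G$ we have $U=U'$. The expectations of $\pi(p)U^2$, $\pi(p)UU'$, and $\pi(p)U'^2$ are instances of (A.2) with $t=9$. Thus $\mathbb E_{\bar Q}[\pi(p)(U-U')^2]=0$. By continuity, $\bar Q$-almost every type satisfies

$$
\pi(p)(U-U')=0\quad\text{for all such }(p,e_1,e_2). \tag{A.3}
$$

Next, fix a rational $x>0$. For $\gamma=(a,b)\in(0,\infty)^2$ define

$$
W(\gamma)=k(x,a)k(a,b)k(b,x),\qquad W_0(\gamma)=f(a-\rho x)f(b-\rho a)f(x-\rho b).
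$$

By (A.2) with $t=7$, the variables $W(\gamma)$ in $L^2(\pi(x)\bar Q)$ have the same inner products as the variables $W_0(\gamma)$ in $L^2(\pi(x)G)$. So a linear isometry $V$ on the closed span of the latter maps $W_0(\gamma)$ to $W(\gamma)$.

The map $\gamma\mapsto W_0(\gamma)$ extends to a bounded holomorphic $L^2$-valued function on a tube around $\mathbb R^2$. By the identity theorem its values stay in that closed span. Hence $VW_0(\gamma)$ is bounded and holomorphic on the tube as well. It has a version with holomorphic paths. To see this, expand it in an orthonormal basis. The partial sums have holomorphic paths, and a subsequence converges almost surely in $L^2_{\rm loc}$ of the tube, hence locally uniformly.

Consequently, for almost every type with $\pi(x)>0$, the continuous function $W$ extends to a real analytic function on $\mathbb R^2$. Because its second moments are bounded, we also have

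$$
\int_{\mathbb R^2}|W(\gamma)|^2(1+\|\gamma\|)^{-3}d\gamma<\infty\quad\text{almost surely}. \tag{A.4}
$$

Call a type *visible* if $\pi(x)k(x,x)>0$ for some rational $x>0$. In Steps 2–4 we fix a visible type for which the conclusions of this step hold, together with such an $x$. We let $I$ denote an open interval centered at $x$, which we shrink as needed.

**Step 2: The local form of the transition density.** Wherever the denominator is nonzero,

$$
k(a,b)=\frac{k(x,x)\,W(a,b)}{W(b,x)}\cdot\frac{k(x,b)}{k(x,a)}. \tag{A.5}
$$

On $I^2$ the first factor is positive and analytic. Denote its logarithm by $g(a,b)$. Measure states from $x$ and shocks from $(1-\rho)x$, which preserves the recursion and the formula for $e_3$. In these coordinates put $\Gamma(y,e)=g(y,\rho y+e)$.

Take logarithms in (A.3) and cancel $k(d,p)$. The second factor in (A.5) telescopes, so near the origin

$$
\Gamma(p,e_1)+\Gamma(a,e_2)+\Gamma(b,e_3)=\Gamma(p,e_2)+\Gamma(a',e_3)+\Gamma(b',e_1). \tag{A.6}
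$$

The function

$$
H_1(y)=-\sum_{n\ge0}\big[\Gamma(\rho^ny,0)-\Gamma(0,0)\big]
$$

is analytic near zero. Replace $\Gamma(y,e)$ by $\Gamma(y,e)-H_1(\rho y+e)+H_1(y)$. This preserves (A.6) and makes $\Gamma(y,0)$ constant.

All arguments in (A.6) are linear in $(p,e_1,e_2)$. Hence each homogeneous component of the Taylor series of $\Gamma$ satisfies (A.6). Suppose that some component depends on $y$, and let $cy^je^l$, with $c\ne0$ and $j\ge1$, be its term of highest degree in $y$. Then $l\ge1$, because $\Gamma(y,0)$ is constant. Comparing the coefficients of $p^j$ gives

$$
c(1-\rho^j)\big[(1+\rho^j)e_1^l-e_2^l-\rho^je_3^l\big]=0 .
$$

At $(e_1,e_2,e_3)=(0,1,-\rho)$ the bracket equals $-1-\rho^j(-\rho)^l\ne0$, a contradiction. Thus $\Gamma$ does not depend on $y$. Writing $\ell=\ln f$ and returning to the original coordinates, we obtain

$$
\ell(b-m(a))=F(b-\rho a)+H(b)-H(a),\qquad a,b\in I, \tag{A.7}
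$$

where $F$ is analytic and $H$ is Lipschitz.

**Step 3: The law of motion is locally linear.** First, $F$ is not affine. Otherwise (A.7) gives $W(a,b)=Ce^{c(a+b)}$ with $C>0$ on $I^2$, and hence on $\mathbb R^2$. By (A.4), $c=0$. Then $k(x,b)k(b,x)k(x,x)=C$ for all $b>0$. Since $k$ is bounded, $k(x,\cdot)$ is bounded away from zero on $(0,\infty)$, which contradicts $\int f\le1$.

For almost every $a\in I$, both $m$ and $H$ are differentiable at $a$. For such an $a$, (A.7) yields

$$
m'(a)\,\ell'(b-m(a))=\rho F'(b-\rho a)+H'(a)\quad\text{for almost every }b\in I .
$$

The right-hand side is analytic and nonconstant in $b$. So $m'(a)\ne0$, and $\ell$ is analytic on $I-m(a)$. Taking $a$ close to $x$ and shrinking $I$, we may assume that $\ell$ is analytic on $I-m(I)$. Differentiating in $b$ gives

$$
m'(a)\,\ell''(b-m(a))=\rho F''(b-\rho a). \tag{A.8}
$$

In particular, neither $\ell''$ nor $F''$ vanishes identically. Setting $b=a$ in (A.7) also gives

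$$
\ell(a-m(a))=F((1-\rho)a). \tag{A.9}
$$

Put $\Delta(a)=m(a)-\rho a$, and suppose that $\Delta$ is not constant on $I$. Equation (A.8) and its derivative in $b$ imply

$$
\ell'''(u-\Delta(a))\,F''(u)=\ell''(u-\Delta(a))\,F'''(u).
$$

By continuity, this holds for all $a\in I$ and all $u$ in a fixed neighborhood of $(1-\rho)x$. The pairs $(u,\Delta(a))$ fill an open rectangle. Therefore $\ell'''/\ell''$ and $F'''/F''$ equal a common constant $\kappa$, and

$$
F''(u)=Ae^{\kappa u},\qquad\ell''(u)=A'e^{\kappa u},\qquad AA'\ne0 .
$$

*Case $\kappa=0$.* By (A.8), $m$ has a constant slope $\rho'$ with $\rho'A'=\rho A$. Differentiating (A.9) twice gives $A'(1-\rho')^2=A(1-\rho)^2$. Thus $\rho'\in\{\rho,1/\rho\}$. The Lipschitz bound on $m$ excludes $1/\rho$, so $\Delta$ is constant, a contradiction.

*Case $\kappa\ne0$.* Integrating (A.8) in $a$ gives

$$
A'e^{-\kappa m(a)}=Ae^{-\kappa\rho a}+C, \tag{A.10}
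$$

where $C\ne0$ because $\Delta$ is not constant. Write $\ell(u)=A'\kappa^{-2}e^{\kappa u}+cu+c'$. Substituting (A.10) into (A.9) shows that $C\kappa^{-2}e^{\kappa a}-c\,m(a)$ is affine in $a$. Hence $c\ne0$, and $m$ agrees on $I$ with an entire function. Then (A.10) extends to $\mathbb C$. Its left-hand side has no zeros while its right-hand side does, again a contradiction.

We conclude that $\Delta$ equals a constant $\Delta_0$ on $I$.

**Step 4: The law of motion is linear above zero.** Put $\psi=f(\cdot-\Delta_0)$, so that $k(a,b)=\psi(b-\rho a)$ for $a\in I$ and all $b$. The function $b\mapsto W(b,x)$ is analytic on $\mathbb R$ and positive at $x$, so its zeros are isolated. For every other $b>0$ we have $k(b,x)>0$, and

$$
a\mapsto\psi(b-\rho a)=\frac{W(a,b)}{k(x,a)\,k(b,x)}
$$

is analytic on $I$. The corresponding intervals $b-\rho I$ cover $(-\rho x,\infty)$. Thus $k(x,\cdot)=\psi(\cdot-\rho x)$ is analytic on $(0,\infty)$.

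Equation (A.5) now expresses $k$ on $(0,\infty)^2$ as a ratio of analytic functions. The denominator vanishes only on a locally finite grid of horizontal and vertical lines. The equation $(\partial_a+\rho\partial_b)k=0$ holds on $I^2$. After clearing denominators, it extends to all points off the grid.

Each line $b-\rho a=\text{const}$ meets the grid in a discrete set, and $k$ is continuous. Therefore

$$
f(b-m(a))=\tilde\psi(b-\rho a),\qquad a,b>0,
$$

for a function $\tilde\psi$ that is analytic on $\mathbb R$, nonnegative, and not identically zero. Letting $a\to0$ gives $f=\tilde\psi$ on $(0,\infty)$. For each $a>0$ we then have $\tilde\psi(u+\Delta(a))=\tilde\psi(u)$ for all large $u$. Since $\tilde\psi$ is integrable at $+\infty$, this forces $\Delta(a)=0$.

We have shown that almost every visible type satisfies

$$
m(a)=\rho a\ \text{ for all }a\ge0,\qquad f\text{ is analytic on }\mathbb R. \tag{A.11}
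$$

**Step 5: The distribution of the shock densities.** For a rational $x>0$, let $\nu$ and $\nu_0$ be the $f$-marginals of the finite measures $\pi(x)k(x,x)\bar Q$ and $\pi(x)k(x,x)G$. The first measure charges only visible types. Apply (A.2) to a path that begins with $y_1=y_2=x$ and continues with positive shocks. By (A.11),

$$
\int f(e_1)\cdots f(e_j)\,d\nu=\int f(e_1)\cdots f(e_j)\,d\nu_0,\qquad e_1,\ldots,e_j>0,\quad0\le j\le2r+2. \tag{A.12}
$$

Call these integrands monomials of degree $j$. The monomials of degree $r$ span a dense subspace of $L^2(\nu_0)$. Indeed, if $\xi$ is orthogonal to all of them, then $\int f(e_1)\cdots f(e_r)\,\xi\,d\nu_0$ vanishes on $(0,\infty)^r$. By analyticity it vanishes on $\mathbb R^r$, and (B3) gives $\xi=0$.

By (A.12), there is an isometry $S:L^2(\nu_0)\to L^2(\nu)$ that maps every monomial of degree at most $r+1$ to the same monomial. For $e>0$ and $\xi$ in the span of the monomials of degree $r$,

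$$
S\big(f(e)\,\xi\big)=f(e)\,S\xi .
$$

Since $f(e)$ is bounded, this identity extends to all $\xi\in L^2(\nu_0)$. Starting from $S1=1$, induction shows that $S$ maps monomials of *every* degree to themselves. Taking inner products with $1$ gives (A.12) for all $j$.

The variables $f(e)$, $e>0$, are bounded, so they have the same joint distribution under $\nu$ and $\nu_0$. Under both measures $f$ is analytic and hence determined by these values. Therefore $\nu=\nu_0$. In particular, almost every visible type has $f\in\mathcal F$, and by (A.1) it is proper.

**Step 6: Almost every type is visible.** On visible types, $k(x,x)=f((1-\rho)x)$ is a positive function of $f$. Dividing the identity $\nu=\nu_0$ by it gives, for every Borel set $\mathcal A\subset\mathcal F$ and every rational $x>0$,

$$
\mathbb E_{\bar Q}\big[\pi(x)\,\mathbb I\{\text{visible},\ f\in\mathcal A\}\big]=\mathbb E_G\big[\pi(x)\,\mathbb I\{f\in\mathcal A\}\big]. \tag{A.13}
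$$

On both sides $\pi$ is a translate of a member of $\mathcal F$. Both sides are therefore analytic in $x$, and (A.13) holds for all $x\in\mathbb R$. Integrating over $x$ with $\mathcal A=\mathcal F$ shows that the visible types have probability one. Equation (A.13) then says that $(y_1^*,f)$ has the same distribution under $\bar Q$ and $G$.

This holds for almost every $w$, so $\bar Q$ is concentrated on proper types. On proper types, the joint density of $(y_1^*,\ldots,y_t^*)$ depends continuously on $(\pi,f,m)$ in $L^1$, by Scheffé's lemma. Hence, for every $t$,

$$
\text{the law of }(w,y_1^*,\ldots,y_t^*)\text{ under }Q_n\text{ converges weakly to its law under }\bar Q. \tag{A.14}
$$

In particular, $\mathbb P^Z_{\bar Q}=\mathbb P^Z_G$, including the histories that contain zeros.

**Step 7: The law of motion below zero.** Condition on $w$ again. Consider the history $(1,a,0,b)$ with $a,b>0$, followed by $r$ positive shocks. It uses $r+4\le T$ periods and has the continuous density

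$$
\mathbb E\Big[\pi(1)f(a-\rho)\,k_2(a,b)\prod_{s=1}^rf(e_s)\Big],\qquad k_2(a,b)=\int_{-\infty}^0f(z-\rho a)f(b-m(z))\,dz .
$$

This density is the same under $\bar Q$ and $G$. By (A.13), $\pi(1)\bar Q$ and $\pi(1)G$ have the same $f$-marginal. Let $\tilde{\mathbb E}[\cdot\mid f]$ denote a regular conditional expectation under the normalized measure $\pi(1)\bar Q$.

Apply (B3) as in Step 5 for rational $(a,b)$, cancel $f(a-\rho)>0$, and use continuity. For almost every $f$ and all $a,b>0$, we obtain

$$
\int f(z-\rho a)\,\xi_b(z)\,dz=0,\qquad\xi_b(z)=\mathbb I\{z<0\}\Big(\tilde{\mathbb E}\big[f(b-m(z))\mid f\big]-f(b-m_0(z))\Big).
$$

The function $\xi_b$ is bounded. By (B2) the integral is analytic in $a$, so it vanishes for all real $a$.

We use two standard facts.

- If the convolution of an integrable function with a bounded function is zero, then the Fourier transform of the bounded function is supported in the zero set of the Fourier transform of the integrable one (Rudin, 1991, Theorem 9.3).
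- A holomorphic function on a half-plane whose distributional boundary value vanishes on an interval is identically zero (Hörmander, 1990, Section 3.1).

The characteristic function of $f$ is nonzero near the origin, so the Fourier transform of $\xi_b$ vanishes on an interval. Because $\xi_b$ is supported on a half-line, that transform is the boundary value of a holomorphic function on a half-plane. Hence $\xi_b=0$.

For every $z<0$ we now have $\tilde{\mathbb E}[f(b-m(z))\mid f]=f(b-m_0(z))$ for $b>0$, and by analyticity for all $b$. Fourier transformation in $b$ shows that the conditional characteristic function of $m(z)-m_0(z)$ equals one near the origin. Thus $m(z)=m_0(z)$ almost surely. Since $\pi(1)>0$ and $m$ is continuous, $m=m_0$ for $\bar Q$-almost every type.

Together with Step 6, this shows that the entire latent process, jointly with $w$, has the same distribution under $\bar Q$ and $G$. The convergence statement follows from (A.14). The last statement of the theorem is the case $Q_n\equiv Q$. $\blacksquare$

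### A.2 Proof of Corollary 3.2

Let $Q_N$ be the empirical distribution of the types. For any bounded function $g$, independence implies that $N^{-1}\sum_ig(Z_i)-\mathbb E_{Q_N}g(Z)\to0$ in probability. Hence $\mathbb P^Z_{Q_N}$ converges weakly to $\mathbb P^Z_G$. Theorem 3.1 and the portmanteau theorem give

$$
\mathbb P_{Q_N}\{y_{T+h}\in C(Z)\}\to\mathbb P_G\{y_{T+h}\in C(Z)\}.
$$

The coverage frequency has the left-hand side as its mean and has variance at most $1/(4N)$. $\blacksquare$

## B Proof of Proposition 2.1

In case (i), the integral in (B2) equals $\exp\{v^2/(2\sigma^2)\}$. In case (ii), (B2) follows by rescaling. To verify (B3), identify $\mu$ with a signed measure on the values of $(\lambda,\sigma)$.

**Case (i).** Fourier transformation gives

$$
\int\exp\{i\lambda(s+t)-\sigma^2(s^2+t^2)/2\}\,d\mu=0 .
$$

For fixed $\omega=s+t$, the quantity $s^2+t^2$ ranges over a half-line. By uniqueness of Laplace transforms, the $\sigma$-marginal of $e^{i\lambda\omega}\mu$ is zero. Since $\omega$ is arbitrary, $\mu=0$.

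**Case (ii).** Let $\varphi$ be the characteristic function of $f_0$. For all $s$ and $\omega$,

$$
\int e^{i\lambda\omega}\varphi(\sigma(s+\omega))\,\varphi(-\sigma s)\,d\mu=0 .
$$

Let $\mu_j$ be the $\sigma$-marginal of $\lambda^j\mu$. We show by induction that $\mu_j=0$ for all $j\ge0$. Fix $s\ne0$ and differentiate $j$ times at $\omega=0$, which compactness justifies. Terms with lower powers of $\lambda$ vanish by the induction hypothesis. This leaves $\int|\varphi(\sigma s)|^2d\mu_j=0$, which extends to $s=0$ by continuity.

Let $u_1,u_2$ be independent draws from $f_0$. The last identity says that the $\mu_j$-mixture of the distributions of $\sigma(u_1-u_2)$ is zero. Therefore

$$
\mathbb E|u_1-u_2|^{iv}\int\sigma^{iv}d\mu_j=0\quad\text{for all real }v .
$$

The first factor is nonzero near $v=0$ and the second is entire. Hence $\mu_j=0$. The Stone–Weierstrass theorem now gives $\mu=0$. $\blacksquare$

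## C Theorems 4.1 and 4.2

### C.1 Proof of Theorem 4.1

Write $c_Q(C)=\mathbb P_Q\{y_{T+h}\in C(Z)\}$. The vectors of sample means in Step 1 for which a given rule fails the coverage requirement form a union of open boxes. Hence the procedure is measurable.

**Coverage.** Let $Q_N$ be the empirical distribution of the types. By Hoeffding's inequality, $Q_N\in\mathcal Q_N$ except with probability $2Ne^{-2N\epsilon_N^2}=2\delta_N/3$. Likewise, except with probability $\delta_N/3$, the coverage frequency of every $C_j$, $j\le N$, is at least $c_{Q_N}(C_j)-\epsilon_N$. When both events occur, every certified rule has coverage frequency at least $1-\alpha$. So does $[0,\infty)$. This proves (i).

**Approximation by Box Rules.** Fix $u>0$ and a rule $C$ with $c_G(C)\ge1-\alpha$ and $\mathbb E_G|C(Z)|<L^*(G)+u$. We may assume that it contains zero. On $(0,\infty)$ the predictive density under $G$ is positive and bounded by $\sqrt B$. We can therefore enlarge $C$ so that $c_G(C)>1-\alpha$ while its expected length remains below $L^*(G)+u$.

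Treat zero as an isolated point in each of the coordinates $y_1,\ldots,y_T$. The rational boxes then form a base of the topology, and $\mathbb P_G^Z\otimes\text{Lebesgue}$ is a Radon measure. Thus the positive part of the graph of $C$ can be approximated in this measure by a finite union of boxes. Because the predictive density is bounded, there is a box rule $C_j$ with

$$
c_G(C_j)>1-\alpha,\qquad\mathbb E_G|C_j(Z)|<L^*(G)+u .
$$

**Upper Bound on the Length.** Under independent sampling from $G$, Hoeffding's inequality gives $G\in\mathcal Q_N$ with probability at least $1-\delta_N$. On this event, $\mathcal Q_N$ is contained in the nonrandom set

$$
\mathcal Q_N'=\Big\{Q:\ \max_{l\le N}\big|\mathbb E_Qg_l(Z)-\mathbb E_Gg_l(Z)\big|<2\epsilon_N\Big\}.
$$

Since $\epsilon_N\to0$, every sequence $Q_N'\in\mathcal Q_N'$ satisfies assumption (iii) of Theorem 3.1.

Express the coverage event of $C_j$ in terms of the latent variables and replace each condition $y_t^*\le0$ by $y_t^*<0$. This produces an open subset with the same $\mathbb P_G$-probability. Theorem 3.1 and the portmanteau theorem imply

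$$
\liminf_{N\to\infty}\ \inf_{Q\in\mathcal Q_N'}c_Q(C_j)\ge c_G(C_j)>1-\alpha .
$$

Hence $C_j$ is certified with probability tending to one. By the law of large numbers, $\mathrm{Len}_N\le L^*(G)+u$ with probability tending to one.

**Lower Bound on the Length.** If $G\in\mathcal Q_N$, every certified rule is feasible in (3) and has expected length at least $L^*(G)$. There are at most $N$ eligible rules, with lengths bounded by $N^{1/4}$. The probability that the average length of any of them differs from its expectation by more than $u$ is at most $2N\exp(-2u^2\sqrt N)$, which tends to zero. As $u$ is arbitrary, (ii) follows. $\blacksquare$

### C.2 Proof of Theorem 4.2

**Splitting the Benchmark.** Choose $\varepsilon>0$ and a Lipschitz function $\chi:\mathbb R\to[0,1-\varepsilon]$ that vanishes on $[0,\infty)$ and satisfies

$$
p=\mathbb E_G\prod_{t=1}^T\chi(y_t^*)\ge\frac{p_0+\alpha}{2}.
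$$

This is possible because the latent variables have no atom at zero. Simulate a benchmark unit. At each date $t\le T$, toss a coin with success probability $\chi(y_t^*)$. Let $J$ be the date of the first failure, with $J=T+1$ if there is none. Then $y_t=0$ for $t<J$, and $\mathbb P\{J=T+1\}=p$.

If $J\le T$, condition on the type, on $J$, and on the latent path before $J$. The conditional density $q_0$ of $y_J^*$ is proportional to $1-\chi$ times its one-step density. The normalizing constant is at least $\varepsilon$, so $q_0$ and its Lipschitz constant are uniformly bounded. After date $J$ the benchmark transition density applies.

If $J=T+1$, let $q_0$ be a triangular density of half-width one whose center is drawn independently and uniformly from $[M,2M]$, where $M>1$.

**The Alternative Units.** For $s=1,\ldots,T$, let $q_s$ be the triangular density on $I_s=[-M-4s-1,\,-M-4s+1]$. Define a new unit with the same $w$, the initial density $q_{J-1}$, and the following transition density from state $z$:

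- $q_{s-1}$ if $z\in I_s$;
- the transition density of the benchmark unit if $z\ge-M$;
- the linear interpolation in $z$ across the gaps between these sets, and $q_{T-1}$ to the left of $I_T$.

These units belong to $\mathcal T^{M}(B')$ for a constant $B'$ that depends on neither $M$ nor $N$. The new unit reports zeros before date $J$ and draws from $q_0$ at date $J$. Afterwards it follows the benchmark unless it falls below $-M$.

We can therefore couple the two units so that their observed histories coincide, except on the event that the benchmark unit has $\min_{t\le T}y_t^*<-M$. The probability of this event tends to zero as $M\to\infty$.

**Coverage under the Alternative.** Fix $N$ and draw the new units independently. The guarantee (4) continues to hold after averaging over their types.

If $J_i=T+1$, then $y_{iT+1}$ has conditional density at most $1/M$ given the sample. It is covered with conditional probability at most $\min\{1,|\widehat C_i|/M\}$. By the coupling and dominated convergence, the probability that $\mathrm{Len}_N<\infty$ and that some such unit is covered tends to zero as $M\to\infty$.

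If none of these units is covered, then $\mathrm{Cov}_N\ge1-\alpha$ requires that there be at most $\alpha N$ of them. Letting $M\to\infty$, we obtain

$$
1-\delta_N\le\mathbb P_G\{\mathrm{Len}_N=\infty\}+\mathbb P\{\mathrm{Binomial}(N,p)\le\alpha N\}.
$$

By Hoeffding's inequality, the last term is at most $\exp\{-2N(p-\alpha)^2\}\le\exp\{-N(p_0-\alpha)^2/2\}$. $\blacksquare$
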